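\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\ad}{ad}

\title[Convergence to local minima on Riemannian manifolds]{A short proof of convergence to local minima on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Truong's theorem on Local Backtracking Gradient Descent, for a $C^2$ Morse function $f$ on a Riemannian manifold. When steps are taken along geodesics, it reads as follows.

{\bf Theorem.} For almost all hyperparameters and initial points, the iterates converge to a local minimum of $f$, at a geometric rate, unless they diverge to infinity.

The proof uses neither an embedding nor an invariant manifold. Avoidance of saddle points comes from one inequality for the difference of two orbits. We also treat other retractions, and show by an example that the restriction we place on them cannot be omitted. As a second application of the inequality, we prove the companion theorem on New Q-Newton's method.
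\end{abstract}

\maketitle

\subsection{Introduction}

One asks two things of an iterative method for minimising a function $f$: that the sequence $\{x_n\}$ converge, and that the limit be a local minimum. We say that $\{x_n\}$ diverges to infinity if each compact set contains $x_n$ for only finitely many $n$. We call $f$ Morse if its Hessian is invertible at every critical point. In that case the critical points are isolated, hence countable, and the Hessian has a negative eigenvalue at each one which is not a local minimum.

Truong \cite{T} studied both questions on Riemannian manifolds, for Local Backtracking Gradient Descent (GD) and for New Q-Newton's method. The Euclidean versions are in \cite{T0,TQ}. The existing arguments use three tools.

- For convergence, \cite{T} applies Nash's embedding theorem, passes to a real projective space, and quotes a theorem on cluster sets in compact metric spaces.

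- Near a saddle point, \cite{T} applies the Stable-Center manifold theorem, following \cite{LSJR,PP}. So do Mu\c{s}at and Boumal \cite{MB1}, for a different line search. In \cite{MB2} they note that only the measure of the stable set matters, and enclose it in invariant Lipschitz graphs built by the graph transform.

- To pass from local to global, one needs preimages of null sets to be null. For real analytic retractions and almost every learning rate, this is \cite[Theorem 8]{MB1}.

The purpose of this paper is to remove the first two tools. Convergence can be decided inside one compact neighbourhood of a cluster point. Near a saddle point we compare the trapped orbits {\bf with each other}, so that no invariant object has to be constructed. The third ingredient is proved directly. Here are the results, which correspond to \cite[Theorems 0.1 and 0.2]{T}. The algorithms, with their retraction $R$ and hyperparameters, are recalled in Subsection \ref{SubAlg}.

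\begin{theorem}\label{ThmGD}
Let $f$ be a $C^2$ Morse function on a Riemannian manifold $X$. Run Local Backtracking GD with any $\alpha,\beta\in(0,1)$, in one of these settings:

(a) $R$ is the exponential map;

(b) $X$ and $R$ are real analytic;

(c) $R$ is any Strong local retraction, and each map $x\mapsto R_x(-\delta\grad f(x))$ is a local diffeomorphism wherever the learning rate $\delta$ is allowed.

Then for almost every $\delta_0>0$ and almost every $x_0\in X$, the sequence $\{x_n\}$ converges to a local minimum $z$ or diverges to infinity. The latter is impossible if $f$ has compact sublevels. Every step satisfies Armijo's condition. In the convergent case $\min_{k<n}\|\grad f(x_k)\|^2=O(1/n)$, and $d(x_n,z)$ decays geometrically.
\end{theorem}

\begin{theorem}\label{ThmNewton}
Let $f$ be a $C^3$ Morse function on a Riemannian manifold $X$. Let $H$ be the update map of New Q-Newton's method, for any Strong local retraction $R$.

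1) The limit of a convergent orbit of $H$ is a critical point.

2) Near a critical point $z$ the map $H$ is $C^1$. The points whose orbits stay close to $z$ form a $C^1$ submanifold, tangent at $z$ to the sum of the positive eigenspaces of $\Hess f(z)$. These orbits converge to $z$ at least linearly.

3) If $z$ is a local minimum and $R$ is $C^2$, the convergence is quadratic.

4) Let $X$ be open in a Lie group, with any metric, and let $R_x(w)=x\exp(x^{-1}w)$ be given by the group exponential. For almost every $(\delta_0,\ldots,\delta_m)$ and almost every $x_0$, the orbit of $x_0$ can converge only to a local minimum.
\end{theorem}

{\bf Remarks.} Setting (a) is available on every Riemannian manifold, complete or not, and adds nothing to the hypotheses of \cite{T}. The property in (c) is not assumed in \cite{T}. It is asserted, as a consequence of the definition of the algorithm, in the first step of the proof of \cite[Theorem 0.15]{T}. Example 1 below shows that it is not a consequence, and that the theorem is false if the retraction is left unrestricted. Likewise, Example 2 shows that part 3) of Theorem \ref{ThmNewton} fails for retractions which are only $C^1$.

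{\bf Remarks.} The devices we use are classical, and the simplification lies in seeing that they suffice. Inequality (\ref{EqCone}) is a cone estimate of the kind found in proofs of the Hadamard--Perron theorem \cite[Section 6.2]{KH}. A close relative is \cite[Lemma 3.3]{MB2}, which measures the distance to a graph instead of to a second orbit. Pairs of orbits were used for perturbed GD in \cite{Jin}, and on manifolds in \cite{CB}. The convergence argument is of Ostrowski's type, compare \cite[Lemma 4.10]{MS}. Other borrowed ideas are credited where they appear.

The next two subsections fix notation and recall the algorithms. Subsection \ref{SubMain} contains the proofs. The two examples and some open questions come last.

\subsection{Preliminaries on Riemannian geometry}

Throughout, $X$ is a smooth, second countable Riemannian manifold of finite dimension $m$, with distance $d$, and we write $g=\grad f$. A set is null if it has Lebesgue measure $0$ in every chart. A map has the {\bf Lusin property} if the preimage of every null set is null. This passes to compositions, and to any map which agrees at each point with one of countably many maps having the property.

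{\bf Definition (Strong local retraction \cite{T}).} This is a continuous function $r:X\to(0,\infty]$ together with a $C^1$ map $(x,v)\mapsto R_x(v)\in X$, defined for $v\in T_xX$ with $\|v\|<r(x)$. Each $R_x$ must be a diffeomorphism onto its image, with $R_x(0)=x$ and $DR_x(0)=Id$.

(In \cite{T}, $r$ is upper semicontinuous and the domain of $R$ is open, which amounts to continuity of $r$.) The basic example is the exponential map, with $r$ at most the injectivity radius. If $V$ is a $C^1$ vector field with $V(z)=0$, the chain rule gives
\begin{equation}\label{EqDiff}
D\big(x\mapsto R_x(V(x))\big)(z)=Id+DV(z).
\end{equation}

We need two textbook formulas. First, for any $C^1$ vector field $V$, let $J(t)$ be the differential at $x$ of $y\mapsto\exp_y(tV(y))$, written in a parallel orthonormal frame along $t\mapsto\exp_x(tV(x))$. Then $J$ solves the Jacobi equation \cite[Chapter 10]{Lee}:
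\begin{equation}\label{EqJacobi}
J''=-\Gamma(t)J,\qquad J(0)=Id,\qquad J'(0)=\nabla V(x),
\end{equation}
where $\Gamma(t)$ is symmetric. Second, identify the tangent spaces of a Lie group with its Lie algebra by left translations. Then the group exponential has differential $\int_0^1e^{-t\ad w}\,dt$ at $w$ \cite[Chapter II, Theorem 1.7]{Hel}.

\subsection{Local Backtracking GD and New Q-Newton's method}\label{SubAlg}

Fix a Strong local retraction $(r,R)$. Both algorithms have the form $x_{n+1}=H(x_n)$, where $H$ may be discontinuous.

{\bf Definition (Local Backtracking GD \cite{T}).} Let $L:X\to(0,\infty)$ be a continuous function such that
\begin{equation}\label{EqTaylor}
f(R_x(v))\le f(x)+\langle g(x),v\rangle+\tfrac12L(x)\|v\|^2\qquad\text{for }\|v\|<r(x).
\end{equation}
Fix $\alpha,\beta\in(0,1)$ and $\delta_0>0$. A learning rate $\delta>0$ is allowed on the open set
\[
U_\delta=\{x:\ \delta L(x)<\alpha,\ \ \delta\|g(x)\|<r(x)/2\},
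\]
where we put $H_\delta(x)=R_x(-\delta g(x))$. Let $\delta(x)$ be the largest of the numbers $\beta^j\delta_0$, $j\ge0$, which is allowed at $x$, and set $H(x)=H_{\delta(x)}(x)$.

{\bf Remarks.} More is required of $L$ in \cite{T}, namely
\begin{gather}
\|\nabla(f\circ R_x)(v)-\nabla(f\circ R_x)(0)\|\le L(x)\|v\|,\label{EqT1}\\
d(R_y(v),R_{y'}(v'))\ge\tfrac12d(y,y')-L(x)\|v-v'\|.\label{EqT2}
\end{gather}
In (\ref{EqT2}) one has $\|R_x^{-1}(y)\|+\|v\|<r(x)$, similarly for $y',v'$, and the vectors are compared by parallel transport to $x$. Integrating (\ref{EqT1}) gives (\ref{EqTaylor}), which is all we use.

For every $R$, one can reach setting (c) by enlarging $L$. Indeed, the pairs $(x,\delta)$ at which $y\mapsto R_y(-\delta g(y))$ is defined and has invertible differential form an open neighbourhood of $X\times\{0\}$. By a partition of unity, it contains $\{0\le\delta\le1/L_0(x)\}$ for some continuous $L_0>0$, and any $L\ge L_0$ will do.

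{\bf Definition (New Q-Newton's method \cite{T}).} Fix $\alpha>1$, distinct real numbers $\delta_0,\ldots,\delta_m$, and numbers $0=\gamma_0<1=\gamma_1<\gamma_2<\cdots$ tending to $\infty$ with $\inf_{j\ge1}\gamma_j/\gamma_{j+1}>0$. Write $|A|=(A^2)^{1/2}$ for a self-adjoint $A$, and
\[
A_\delta(x)=\Hess f(x)+\delta\|g(x)\|^\alpha Id,\qquad v_\delta(x)=|A_\delta(x)|^{-1}g(x).
\]
If $g(x)=0$, set $H(x)=x$. Otherwise take the first $i$ with $A_{\delta_i}(x)$ invertible, and put $v=v_{\delta_i}(x)$. Take the $j$ with $\gamma_j\le2\|v\|/r(x)<\gamma_{j+1}$, and set $H(x)=R_x(-v/\gamma_{j+1})$.

If $f$ is $C^3$, then $v_\delta(x)$ is $C^1$ in $(x,\delta)$ wherever $A_\delta(x)$ is invertible. This is because $\alpha>1$ and the square root is smooth on positive definite matrices.

\subsection{Main results and proofs}\label{SubMain}

We begin with three lemmas. The first takes the place of the Stable-Center manifold theorem.

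\begin{lemma}\label{LemCone}
Let $H:X\to X$ have the Lusin property and be $C^1$ near a fixed point $z$. Assume that $DH(z)$ is self-adjoint and has an eigenvalue $>1$. Then $z$ has a neighbourhood $B$ such that the points whose orbits eventually stay in $B$ form a null set.
\end{lemma}

\begin{proof}
Take a chart centred at $z$ in which $M=DH(0)$ is symmetric. Let $P\ne0$ be the orthogonal projection onto the sum of the eigenspaces with eigenvalues of modulus $>1$, and let $Q=Id-P$. For some $\epsilon>0$ and all $w$, we have $\|PMw\|\ge(1+4\epsilon)\|Pw\|$ and $\|QMw\|\le\|Qw\|$. Let $B$ be a small closed ball about $0$ on which $H-M$ is $\epsilon$-Lipschitz.

Put $N(w)=\|Pw\|-\|Qw\|$. For $x,y\in B$ and $w=x-y$, using $\|w\|\le\|Pw\|+\|Qw\|$, we get
\begin{equation}\label{EqCone}
N(H(x)-H(y))\ge(1+4\epsilon)\|Pw\|-\|Qw\|-2\epsilon\|w\|\ge(1+2\epsilon)N(x-y).
\end{equation}

Let $T$ be the closed set of points whose whole orbit lies in $B$. If $x,y\in T$, then $N(x-y)\le0$, since otherwise (\ref{EqCone}) would make $N(H^n(x)-H^n(y))$ unbounded. Fix $e\ne0$ in the range of $P$. As $N(te)>0$ for $t\neq0$, each line parallel to $e$ meets $T$ at most once. By Fubini's theorem $T$ is null, and hence so is $\bigcup_nH^{-n}(T)$.
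\end{proof}

The other two lemmas supply the Lusin property. The use of Fubini's theorem in the parameter comes from \cite{T,MB1}, and the treatment of setting (b) from \cite{MB1}. For (a) we use the classical fact that focal points along a geodesic are isolated, and include its proof.

\begin{lemma}\label{LemFubini}
Let $F$ be a $C^1$ map from an open subset of $X\times\mathbb R$ to a manifold of dimension $m$. Assume that, for each $x$, the differential $D_xF(x,\delta)$ is singular for only countably many $\delta$. Then $F(\cdot,\delta)$ has the Lusin property for almost every $\delta$.
\end{lemma}

\begin{proof}
The singular pairs $(x,\delta)$ form a Borel set. By Fubini's theorem, for almost every $\delta$ the singular points $x$ form a null set. The other points are covered by countably many open sets on which $F(\cdot,\delta)$ has a $C^1$ inverse, and these inverses send null sets to null sets.
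\end{proof}

\begin{lemma}\label{LemLusin}
Let $f$ be $C^2$. In each of the settings (a), (b), (c), the map $H_\delta:U_\delta\to X$ has the Lusin property for almost every $\delta>0$.
\end{lemma}

\begin{proof}
Fix $x$. For $t$ in the interval $|t|\,\|g(x)\|<r(x)$, let $J(t)$ be the differential at $x$ of $y\mapsto R_y(-tg(y))$. By Lemma \ref{LemFubini}, it suffices to show that the allowed $t$ with $J(t)$ singular are isolated. In (c) there are none. In (b), $J(t)$ depends analytically on $t$, and $J(0)=Id$.

In (a), equation (\ref{EqJacobi}) shows that $J^{\top}J'-(J')^{\top}J$ is constant. It is zero because $J'(0)=-\Hess f(x)$ is symmetric. Suppose that $J(t_k)u_k=0$, where $t_k\to t$, $t_k\ne t$, and the unit vectors $u_k$ tend to $u$. Then $J(t)u=0$, so $\langle J(t)u_k,J'(t)u\rangle=\langle J'(t)u_k,J(t)u\rangle=0$. Hence
\[
0=\Big\langle\frac{J(t_k)-J(t)}{t_k-t}\,u_k,\ J'(t)u\Big\rangle\longrightarrow\|J'(t)u\|^2 .
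\]
The Jacobi field $Ju$ thus vanishes at $t$ together with its derivative, so it vanishes identically. This contradicts $J(0)u=u$.
\end{proof}

We can now prove the theorem on Local Backtracking GD.

\begin{proof}[Proof of Theorem \ref{ThmGD}]
{\bf Step 1: Convergence.} This step holds for all $R$, $\delta_0$ and $x_0$. Inequality (\ref{EqTaylor}) gives Armijo's condition \cite{Ar}:
\begin{equation}\label{EqArmijo}
f(H(x))\le f(x)-(1-\alpha/2)\,\delta(x)\|g(x)\|^2 .
\end{equation}
In particular, compact sublevels rule out divergence to infinity. Since $L$, $r$ and $g$ are continuous, $\delta(x)$ has a positive lower bound on each compact set. Since $\delta(x)\le\delta_0$, the map $H$ fixes each critical point and is continuous there.

Suppose that $\{x_n\}$ does not diverge to infinity, and let $z$ be a cluster point. Then $f(x_n)$ decreases to $f(z)$, so $\delta(x_n)\|g(x_n)\|^2\to0$, and every cluster point is critical. Let $K$ be a compact neighbourhood of $z$ containing no other critical point. The terms lying in $K$ form a subsequence whose only cluster point is $z$. Hence they converge to $z$, and so do their images under $H$. Thus, for large $n$, $x_n\in K$ implies $x_{n+1}\in K$. The subsequence therefore contains a tail of $\{x_n\}$, and $x_n\to z$.

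{\bf Step 2: The limit is a local minimum.} Choose $\delta_0$ so that, for every $j$, the map $H_{\beta^j\delta_0}$ has the Lusin property and $\beta^j\delta_0L(z)\ne\alpha$ at all critical points $z$. By Lemma \ref{LemLusin} and the countability of the critical points, this excludes only a null set of $\delta_0$. Then $H$ has the Lusin property.

Near a critical point $z$ we have $\delta_0\|g\|<r/2$, and the largest $\beta^j\delta_0$ below $\alpha/L(x)$ does not depend on $x$. So $H=H_{\delta(z)}$ near $z$, and (\ref{EqDiff}) gives
\[
DH(z)=Id-\delta(z)\Hess f(z).
\]
If $z$ is not a local minimum, this operator has an eigenvalue $>1$. By Lemma \ref{LemCone}, the points $x_0$ with $x_n\to z$ form a null set. There are only countably many such $z$.

{\bf Step 3: Rate.} If $x_n\to z$, then $\delta(x_n)\ge c$ for some $c>0$. Summing (\ref{EqArmijo}) gives $\min_{k<n}\|g(x_k)\|^2\le2(f(x_0)-f(z))/(cn)$. Near a non-degenerate minimum $z$, the quantities $\|g(x)\|^2$, $f(x)-f(z)$ and $d(x,z)^2$ are comparable. So (\ref{EqArmijo}) gives $f(x_{n+1})-f(z)\le\theta\,(f(x_n)-f(z))$ for some $\theta\in(0,1)$ and all large $n$, and $d(x_n,z)=O(\theta^{n/2})$.
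\end{proof}

{\bf Remarks.} The proof also gives information when $f$ is not Morse. Step 1 needs only that $f$ be $C^1$ and that $z$ be isolated in the cluster set. The cluster set is closed, so by Baire's theorem this covers all $f$ with countably many critical points.

For $f$ of class $C^2$, let $S$ be the set of critical points at which the Hessian has a negative eigenvalue. Assume that $L(S)$ is null, as happens if $S$ is countable or $L$ is constant. Then, for almost every $\delta_0$, Step 2 applies at every $z\in S$. Countably many of the neighbourhoods from Lemma \ref{LemCone} have interiors covering $S$, so almost no orbit converges to a point of $S$. The statement in \cite[Theorem 0.15(iii)]{T} has no condition on $L(S)$, and we make no claim when $L(S)$ is not null.

We turn to New Q-Newton's method. Part 1) follows the outline in \cite{T}, part 2) uses Irwin's method \cite{Ir}, and the idea of letting $\delta\to\infty$ in part 4) is from \cite{T}. Part 4) does not use the manifold found in part 2).

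\begin{proof}[Proof of Theorem \ref{ThmNewton}]
Near a critical point $z$ the algorithm selects $i=j=0$. So $H(x)=R_x(-v_{\delta_0}(x))$ is $C^1$ there, and by (\ref{EqDiff})
\begin{equation}\label{Eq2P}
DH(z)=Id-|\Hess f(z)|^{-1}\Hess f(z)=2P,
\end{equation}
where $P$ is the orthogonal projection onto the sum of the negative eigenspaces of $\Hess f(z)$. Put $Q=Id-P$. In parts 2) and 3) we use a chart centred at $z$.

1) Let $x_n\to x_\infty$. We may assume that no $x_n$ is critical. Write $x_{n+1}=R_{x_n}(w_n)$. The map $(x,w)\mapsto(x,R_x(w))$ is injective, and is a local diffeomorphism at $(x_\infty,0)$. Hence $w_n\to0$. A step with $j\ge1$ has $\|w_n\|\ge\gamma_jr(x_n)/(2\gamma_{j+1})$, which is bounded away from $0$. So $j=0$ for large $n$, and $\|g(x_n)\|\le\max_i\|A_{\delta_i}(x_n)\|\,\|w_n\|\to0$.

2) Let $E$ be the range of $Q$, and let $\ell^\infty$ be the space of bounded sequences in $\mathbb R^m$. Near $0\in\ell^\infty$, define
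\[
\Phi(\xi)=\big(Q\xi_0,\ (\xi_{n+1}-H(\xi_n))_{n\ge0}\big)\in E\times\ell^\infty .
\]
This map is $C^1$, because $DH$ is uniformly continuous near $0$. By (\ref{Eq2P}), the equation $D\Phi(0)\xi=(a,\eta)$ has the unique bounded solution
\[
Q\xi_0=a,\qquad Q\xi_{n+1}=Q\eta_n,\qquad P\xi_n=-\sum_{k\ge0}2^{-k-1}P\eta_{n+k}.
\]
So $\Phi$ is a diffeomorphism on a ball of some radius $\rho$. The orbits in this ball are the sequences $\Phi^{-1}(a,0)$. Their initial points form a $C^1$ graph $W$ over a neighbourhood of $0$ in $E$, tangent to $E$ at $0$, and $H(W)\subset W$. On $W$ we have $H(x)=2Px+o(\|x\|)=o(\|x\|)$. After decreasing $\rho$, we get $\|H(x)\|\le\|x\|/2$ on $W$.

3) Here $g(x)=\Hess f(z)x+O(\|x\|^2)$ and $|A_{\delta_0}(x)|^{-1}=\Hess f(z)^{-1}+O(\|x\|)$, so $v_{\delta_0}(x)=x+O(\|x\|^2)$. As $R$ is $C^2$, we have $R_x(w)=x+w+O(\|w\|^2)$. Hence $H(x)=O(\|x\|^2)$.

4) By (\ref{Eq2P}), Lemma \ref{LemCone} and part 1), it suffices to show that $H$ has the Lusin property. Identify tangent spaces with the Lie algebra. For $\lambda=1/\gamma_{j+1}$, consider the $C^1$ map
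\[
F(x,\delta)=x\exp(-\lambda v_\delta(x))
\]
into the group, defined where $g(x)\ne0$ and $A_\delta(x)$ is invertible. At each point, $H$ agrees with the identity or with one of the countably many maps $F(\cdot,\delta_i)$. So it is enough to check the hypothesis of Lemma \ref{LemFubini} for each $F$.

Fix $(x,\delta_*)$ in the domain. For $(y,\delta)$ nearby, $\sigma(y)=|A_\delta(y)|^{-1}A_\delta(y)$ does not depend on $\delta$, since varying $\delta$ changes neither the eigenspaces nor the signs of the eigenvalues. Thus $v_\delta(y)=\sigma(y)A_\delta(y)^{-1}g(y)$. Now $A_\delta(x)^{-1}$ is rational in $\delta$ and is $O(1/\delta)$ at infinity, while $DA_\delta(x)$ is affine in $\delta$. It follows that $u=\lambda v_\delta(x)$ and $u'=\lambda Dv_\delta(x)$ agree near $\delta_*$ with rational functions of $\delta$ vanishing at infinity. Therefore
\[
\det D_xF(x,\delta)=\det\Big(e^{\ad u}-\int_0^1e^{t\ad u}\,dt\circ u'\Big)
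\]
agrees near $\delta_*$ with a function which is holomorphic on $\mathbb C$ minus a finite set and tends to $1$ at infinity. Such a function has isolated zeros. So the singular values of $\delta$ for this $x$ are isolated, hence countable.
\end{proof}

\subsection{Some examples}

The following examples explain the conditions on $R$ in the two theorems. They are not used in the proofs.

{\bf Example 1:} We give smooth data on $\mathbb R^2$ satisfying all the requirements of \cite{T}, for which Local Backtracking GD converges to a saddle point for an open set of hyperparameters and initial points. Use coordinates $(s,u)$, and let $x_*=(20,0)$. Choose in turn:

- a smooth $p$ with $p(s)=s^2$ for $s\le1/2$, $p(s)=s$ for $s\ge1$, and $p'>0$ on $(0,\infty)$;

- a smooth non-decreasing $b$ with $b(0)=-1$, $b=0$ on $[1,19]$, and $b=1$ near $20$;

- $\epsilon>0$ such that the Hessian of $\epsilon b(s)u^2/2$ has norm $\le1/10$ within distance $11$ of $x_*$;

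- a smooth $a>0$ with $a=1$ on $[-2,\infty)$ and $a(\tau)=1/(\epsilon|\tau|)$ on $[-4,-3]$;

- $\kappa>0$ such that the diffeomorphism $\varphi(v)=(v_1,a(v_1)v_2)$ is $(\kappa/10)$-Lipschitz on $\{\|v\|\le10\}$.

Put $r=10$, $R_x(v)=x+\varphi(v)$, $f=\kappa\,(p(s)+\epsilon b(s)u^2/2)$ and
\[
L(x)=\max\Big\{\kappa/10,\ \max_{\|v\|\le10}\|\nabla^2(f\circ R_x)(v)\|\Big\}.
\]
Then (\ref{EqT1}) and (\ref{EqT2}) hold. A critical point has $b(s)u=0$. If $b(s)=0$, then $s>0$ and $\partial_sf>0$. So the only critical point is the origin, a saddle point with Hessian $\kappa\,\mathrm{diag}(2,-\epsilon)$.

If $\|x-x_*\|<1$ and $\|v\|\le10$, then $f(R_x(v))=f(x+v)$. Indeed, either $v_1\ge-2$ and the two points coincide, or their common first coordinate lies in $[9,19]$, where $f$ does not depend on $u$. Hence $L=\kappa/10$ near $x_*$.

Now let $\alpha>1/2$ and $t=\kappa\delta_0\in(3,4)$, with any $\beta$. For $x_0=(s,u)$ near $x_*$ we have $g(x_0)=\kappa(1,\epsilon u)$, and $\delta_0$ is allowed. So
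\[
x_1=x_0+\varphi(-t,-t\epsilon u)=(s-t,0).
\]
The axis $u=0$ is invariant, and $f$ has compact sublevels on it. By Step 1, $\{x_n\}$ converges to the saddle point.

{\bf Example 2:} Let $X=\mathbb R$, $f(x)=x^2/2$, $r=1/4$ and $R_x(w)=x+w+|w|^{3/2}$. This is a Strong local retraction. In New Q-Newton's method, $v_{\delta_0}(x)=x+O(|x|^{1+\alpha})$, so $H(x)\sim|x|^{3/2}$ as $x\to0$. The convergence is not quadratic.

\subsection{Conclusions and open questions}

For Morse functions, convergence of Local Backtracking GD to local minima follows from Armijo's condition (\ref{EqArmijo}), the inequality (\ref{EqCone}) and Fubini's theorem. The choice of retraction matters through the Lusin property, which can fail in general but holds for the exponential map of every smooth metric. The arguments above leave two questions open.

{\bf Question 1.} In setting (a), does almost every orbit avoid converging to $S$, for almost every $\delta_0$, when $L(S)$ is not null? The learning rate may then switch infinitely often along a convergent orbit.

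{\bf Question 2.} Does part 4) of Theorem \ref{ThmNewton} hold for the exponential map of every Riemannian manifold? This is a case of \cite[Question 2]{T}.

\end{document}
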